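\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dive}{div}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title{An event-driven solver for the cardiac cell-by-cell model\\ with work bounded by the electrical activity of the tissue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalable preconditioner advances a cell-by-cell model of $N$ cardiac cells over $K$ time steps with a number of local solves proportional to $NK$, however few cells are active. An event-driven subspace correction method is constructed here that avoids this cost, although the extracellular potential couples all cells instantaneously. At every step it meets a residual tolerance $\delta$ in each group of a few cells. The analysis covers two- and three-dimensional regular tissues with a locally connected extracellular space, matching meshes and bounded conductivity ratios. Two bounds are proved, under a step restriction for the explicit reaction term. For threshold-gated ionic models with suitably cut-off currents, initial energy $O(N)$ and no further stimulus, a simulation of any length needs $O((N+P)\log^2N)$ local operations at fixed tolerance and step size, where $P$ counts the action potentials computed in the individual cells. For general Lipschitz ionic models on a fixed time interval, the work is within a polylogarithmic factor of the number of local changes in any trajectory with bounded increments that meets a polylogarithmically smaller tolerance, apart from setup and input. All linear solves, coarse corrections included, are counted.
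\end{abstract}

\section{Introduction}

The aim of this work is to construct a solver for cardiac cell-by-cell models whose total cost is governed by the electrical activity in the tissue, and to prove bounds for that cost. These models, also called EMI (Extracellular, Membrane, Intracellular) models \cite{tveito}, resolve each myocyte and can therefore describe damaged tissue and nonuniform channel distributions. The price is a very large elliptic system at every time step.

Huynh, Chegini, Pavarino, Weiser and Scacchi \cite{source} introduced a BDDC preconditioner for this system and proved, in two dimensions, the condition number bound $C(1+2\sigma_M\tau/(C_mh))(1+\log(H/h))^2$. Later works treat three dimensions \cite{goebel}, overlapping methods \cite{gdsw}, algebraic multigrid \cite{benedusi,budisa}, and mixed discretizations with a bound independent of the time step \cite{chu}. All these solvers visit every cell at every step, so that $K$ steps cost at least $NK$ even with condition number one. An activation front of bounded speed needs $K\gtrsim N^{1/d}$ steps of fixed size to cross a $d$-dimensional tissue. The cost is then at least $N^{1+1/d}$, although each cell fires only once.

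The conclusions of \cite{source} point to adaptive multirate integration \cite{csw,wc}, which concentrates the computation on the unknowns that need it. For cell-by-cell models this raises two difficulties. First, the system is differential-algebraic: an event in one cell changes the extracellular field everywhere, and small residuals left in many resting cells can add up to a large current. Second, the errors made by skipping cells enter the next right-hand side and might keep the solver busy indefinitely. We are not aware of an earlier work bound that overcomes these difficulties.

We group the cells into boxes of bounded size and count \emph{local operations}, such as Dirichlet solves on a few boxes. The tissue is a cube satisfying the regularity conditions of Assumption~\ref{ass}. Our solver satisfies the implicit-explicit scheme of \cite{source} up to a backward error $\delta$ in every box and at every step. We prove the following results, with constants independent of the mesh size and of the number of cells.
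\begin{itemize}
\item \emph{A bound with no explicit dependence on the duration} (Theorem~\ref{thm:energy} and Corollary~\ref{cor}). For currents with a suitable nonnegative potential, no stimulus after the initial time, and a step restriction on the reaction term, the work is bounded by the initial energy and the total variation of the computed gating variables. For threshold-gated models and initial energy $O(N)$, it is $O((N+P)\log^2N)$ at fixed $\delta$ and time step, where $P$ counts the computed action potentials. The constant grows like $\delta^{-2}$.
\item \emph{Optimality of the work for each instance} (Theorem~\ref{thm:opt}). Take any trajectory with bounded increments that meets a polylogarithmically smaller tolerance, even one chosen with knowledge of the future. Apart from setup and input, our work exceeds the number of its local changes by at most a factor polylogarithmic in $N$ and $1/\delta$. For the computation of the potentials from the same ionic currents, this holds uniformly in time. For the full nonlinear scheme, with Lipschitz constant $\Lambda\le1/\tau$, it holds on $[0,T]$ with an additional factor $e^{C\Lambda T}$.
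\end{itemize}

The key point of the construction is the replacement of the coarse problem by shifts of the potential on dyadic cubes. Such a shift changes the electric field only near the surface of the cube. The surface area measures both its cost and the current imbalance that the cube can tolerate. Every correction that is needed therefore releases a fixed amount of energy per unit of work.

Several ingredients have antecedents. Thresholded multilevel relaxation is due to R\"ude \cite{ruede}, and updates triggered by changes of state are the basis of quantized-state integration \cite{kofman}. Relaxation on cuts of a graph is studied in \cite{henzinger}, and the control of flows in the maximum norm by a hierarchy of cuts is the idea behind congestion approximators \cite{raecke,sherman}. Solving more accurately on the active set in order to limit its growth is known from adaptive wavelet methods \cite{ghs} and sparse optimization \cite{ssz}. The closest complexity results known to us are of two kinds. Optimal adaptive methods for parabolic equations \cite{fgn,fhn,ss} refine repeatedly over the whole time interval and control a global norm. The dynamic Laplacian solver of \cite{durfee} has a sublinear but polynomial cost per operation. Here the discretization is fixed, the solver marches forward once, and the tolerance is local.

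The paper is organized as follows. Section~\ref{sec:model} presents the model, its discretization and the tolerance. Section~\ref{sec:solver} introduces the spaces, the solver and the technical tools. Section~\ref{sec:step} analyzes one time step, and Section~\ref{sec:total} proves the bounds for the whole simulation. Section~\ref{sec:concl} discusses their limitations.

\section{The cell-by-cell model}\label{sec:model}

Let $\Omega=(0,nH)^d$ with $d\in\{2,3\}$, $n=2^L$ and $L\ge1$. It is partitioned into polyhedral cells $\Omega_1,\dots,\Omega_N$ and the extracellular space $\Omega_0$, with constant conductivities $\sigma_i\in[\sigma_m,\sigma_M]$. The interfaces $E_{ij}=\partial\Omega_i\cap\partial\Omega_j$ form the set $\Gamma$. On $E_{ij}$, $i>j$, we write $v=\jump u=u_i-u_j$. In units for which the capacitance is $C_m=1$, the model reads
\begin{equation}\label{eq:model}
\begin{cases}
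-\dive(\sigma_i\nabla u_i)=0 &\text{in }\Omega_i,\\
-n_i^T\sigma_i\nabla u_i=n_j^T\sigma_j\nabla u_j=\partial_tv+F(v,w)-I &\text{on }E_{ij},\ i>j,\\
n_i^T\sigma_i\nabla u_i=0 &\text{on }\partial\Omega_i\cap\partial\Omega,\\
\partial_tw=R(v,w)&\text{on }\Gamma.
\end{cases}
\end{equation}
Here $w\in\mathbb R^p$ collects the gating and concentration variables, $F$ is the ionic or gap junction current, and $I$ is a stimulus. Both $F$ and $R$ may depend arbitrarily on the point of $\Gamma$.

\subsection{Weak formulation and space discretization}

We use a shape-regular conforming simplicial mesh of $\Omega$ that resolves $\Gamma$. Let $V$ be the space of piecewise linear functions that are continuous in each $\Omega_i$. The product $(\cdot,\cdot)_\Gamma$ and the norm $\|\cdot\|_\Gamma$ are those of $L^2(\Gamma)$, evaluated on each face by a fixed quadrature rule with positive weights that is exact for quadratics. The variables $w$ are stored at the quadrature points. For a time step $\tau$, set
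\[
a(u,\phi)=\sum_{i=0}^N\int_{\Omega_i}\sigma_i\nabla u_i\cdot\nabla\phi_i,\qquad
d_h(u,\phi)=\tau a(u,\phi)+(\jump u,\jump\phi)_\Gamma,\qquad \|\phi\|^2=d_h(\phi,\phi).
\]
The kernel of $d_h$ consists of the global constants.

\subsection{Time discretization}

Fix initial data $(u^0,w^0)$ and let $T=K\tau$. The residuals of a sequence $(u^k,w^k)_{k=0}^K$, with $v^k=\jump{u^k}$, are
\begin{align}
q^k&=w^{k-1}+\tau R(v^{k-1},w^{k-1})-w^k,\label{eq:q}\\
r^k(\phi)&=\big(v^{k-1}-\tau F(v^{k-1},w^k)+\tau I^k,\jump\phi\big)_\Gamma-d_h(u^k,\phi),\qquad\phi\in V.\label{eq:r}
\end{align}
The equations $q^k=0$ and $r^k=0$ form the splitting scheme of \cite{source}, with an explicit Euler step for the gates.

\subsection{Boxes and local tolerance}

We partition $\overline\Omega$ into $n^d$ cubic \emph{boxes} $b$ of side $H$, which need not be aligned with the cells or the mesh. Distances are taken in the maximum norm. The \emph{core} $b^\circ$ is the concentric cube of side $H/2$, and $b^\rho$ is the set of points of $\Omega$ within distance $\rho H$ of $b$. We denote by $c_b(\phi)$ the average of $\phi_0$ over $\Omega_0\cap b^\circ$.

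\begin{assumption}\label{ass}
Cells and elements have diameter at most $H/16$. For a constant $C_0$, every box meets between $1$ and $C_0$ cells, $\sigma_M\le C_0\sigma_m$, $|\Omega_0\cap b^\circ|\ge H^d/C_0$, and $|\partial\Omega_i|\le C_0H^{d-1}$ for $i\ge1$. Moreover, for all $\phi\in V$, all $i\ge1$ and all $b$,
\begin{align}
H^{-2}\|\phi_i\|^2_{L^2(\Omega_i)}+H^{-1}\|\phi_i\|^2_{L^2(\partial\Omega_i)}
&\le C_0\big(\|\nabla\phi_i\|^2_{L^2(\Omega_i)}+H^{-1}\|\phi_i\|^2_{L^2(E_{i0})}\big),\label{eq:G1}\\
H^{-2}\|\phi_0-c_b(\phi)\|^2_{L^2(\Omega_0\cap b^1)}+H^{-1}\|\phi_0-c_b(\phi)\|^2_{L^2(\partial\Omega_0\cap b^1)}
&\le C_0\|\nabla\phi_0\|^2_{L^2(\Omega_0\cap b^{C_0})}.\label{eq:G2}
\end{align}
\end{assumption}

These Poincar\'e and trace inequalities describe regular cells that expose a fixed part of their surface to a locally connected extracellular space. No periodicity is required, and the pattern of gap junctions is arbitrary.

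We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $d$, $C_0$ and the shape regularity of the mesh. In particular, $C$ is independent of $N$, $K$, $\tau$, the mesh size and the tolerance. The numbers $N$ and $n^d$ are comparable.

Each element and each face of $\Gamma$ is assigned to the box containing its barycenter. Let $\Gamma_b$ be the union of the faces assigned to $b$, and let $|\phi|_b^2$ be the contribution of the elements and faces of $b$ to $\|\phi\|^2$. For $\phi\in V$ and a functional $r$ vanishing on constants, we define
\[
\|\phi\|_1=\sum_b|\phi|_b,\qquad \|r\|_*=\sup\{r(\phi):\|\phi\|_1\le1\}.
\]

\begin{definition}
A sequence with the given initial data is \emph{$\delta$-admissible} if $\|r^k\|_*\le\delta$ and $\|q^k\|_{\Gamma_b}\le\delta$ for all $k$ and $b$.
\end{definition}

By the Hahn--Banach theorem, $\|r\|_*\le\delta$ holds if and only if $r(\phi)=\tau\int\mathbf j\cdot\nabla\phi+\tau(\iota,\jump\phi)_\Gamma$ for some $\mathbf j$ and $\iota$ with
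\[
\tau\|\sigma^{-1/2}\mathbf j\|^2_{L^2(\text{elements of }b)}+\tau^2\|\iota\|^2_{\Gamma_b}\le\delta^2\qquad\text{for every }b.
\]
An admissible sequence thus solves the scheme exactly, with source terms that are small in each box. This requirement does not weaken as the tissue grows.

\section{Solver, spaces, thresholds}\label{sec:solver}

In this section we split $V$ into a direct sum of local spaces, define the solver, and collect the tools for its analysis.

\subsection{Local and coarse spaces}

We give each degree of freedom a \emph{position}. This is its node, with one exception: if $\tau\sigma_M>H$, all degrees of freedom of a cell $\Omega_i$, $i\ge1$, are placed at one fixed point of that cell. A degree of freedom belongs to the box containing its position. Let
\[
\eta_b(x)=\max\{0,\,1-8\operatorname{dist}(x,b)/H\},
\]
and let $\eta_b\star\phi\in V$ be obtained by multiplying each nodal value of $\phi$ by the value of $\eta_b$ at its position.

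We color the boxes by the parities of their coordinates and order the $2^d$ colors. Let $V_b$ be spanned by the nodal basis functions that belong to $b$ or to a box of a later color, and at whose position $\eta_b>0$. These functions are supported within $3H/16$ of $b$, so they vanish on the cores of all other boxes.

\begin{definition}
The harmonic extension $\mathcal H_b\phi$ is the function of least energy in $V_b$ that agrees with $\phi$ at the degrees of freedom of $b$. Its range is denoted by $W_b$. Color by color, we set
\[
\Pi_b\phi=\mathcal H_b\Big(\phi-\sum_{b'\text{ of an earlier color}}\Pi_{b'}\phi\Big).
\]
\end{definition}

A similar use of ordered extensions is made in \cite{ds}. Once a color has been processed, the remainder vanishes at its degrees of freedom and is not changed there again. Hence $\phi=\sum_b\Pi_b\phi$. If $\phi\in W_b$, then $\Pi_b\phi=\phi$ and all other components vanish. Therefore $V=\bigoplus_bW_b$, and $c_b(\Pi_b\phi)=c_b(\phi)$. With $\chi_b=\Pi_b1$ and $D_b\phi=\Pi_b\phi-c_b(\phi)\chi_b$, we obtain the unique representation
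\begin{equation}\label{eq:split}
\phi=\sum_bc_b(\phi)\chi_b+\sum_bD_b\phi,\qquad D_b\phi\in W_b,\quad c_b(D_b\phi)=0,
\end{equation}
where $\sum_b\chi_b=1$ and $c_b(\chi_{b'})$ is $1$ for $b'=b$ and $0$ otherwise.

A \emph{cube} $Q$ is a dyadic block of $\ell_Q^d$ boxes, with $\ell_Q\in\{1,2,4,\dots,n\}$. Its \emph{weight} is $\omega_Q=\ell_Q^{d-1}$, its parent is $Q^+$, and $\chi_Q=\sum_{b\in Q}\chi_b$. The largest cube is the \emph{root}. For every other cube we put $W_Q=W_b$ if $Q=\{b\}$, and $W_Q=\operatorname{span}\{\chi_Q\}$ otherwise. The \emph{indicator} of a residual $r$ is
\[
t_Q=\omega_Q^{-1/2}\sup_{0\ne\phi\in W_Q}\frac{r(\phi)}{\|\phi\|}.
\]

\subsection{Event-driven solver}

At step $k$ we seek the increment $\psi=u^k-u^{k-1}$. Its residual \eqref{eq:r} is $r=f-d_h(\psi,\cdot)$, the negative gradient of $\cJ$, where
\[
f(\phi)=-\tau a(u^{k-1},\phi)-\tau\big(F(v^{k-1},w^k)-I^k,\jump\phi\big)_\Gamma,\qquad \cJ(\psi)=\tfrac12\|\psi\|^2-f(\psi).
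\]
To \emph{relax} $Q$ means to minimize $\cJ$ over $\psi+W_Q$. This lowers $\cJ$ by exactly $\frac12\omega_Qt_Q^2$.

Each cube carries a counter $\mu(Q)$. We call $Q$ \emph{full} if $\mu(Q)\ge\omega_Q$. A cube other than the root is \emph{awake} if it or its parent is full, and \emph{asleep} otherwise. The parameters of the solver are the tolerance $\delta$, an integer $J\ge0$ and a number $\gamma\in(0,1]$. We set
\[
\theta=\frac{\delta}{C_*L},\qquad \vartheta_j=2^{J-j}\theta,
\]
with the constant $C_*\ge1$ of Lemma~\ref{lem:res} below. Step $k$ consists of the following operations.
\begin{enumerate}
\item In each box with $\|\tau R(v^{k-1},w^{k-1})\|_{\Gamma_b}>\delta$, set $w^k=w^{k-1}+\tau R(v^{k-1},w^{k-1})$. Elsewhere keep $w^k=w^{k-1}$.
\item Start from $\psi=0$, with all counters zero.
\item For $j=0,\dots,J$, carry out \emph{phase $j$}: as long as some cube has $t_Q>\vartheta_j$, or is awake and has $t_Q>\gamma\vartheta_j$, relax any such cube. If $t_Q>\vartheta_j$ held before the relaxation, add $\omega_Q$ to the counters of $Q$ and of all its ancestors.
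\item Set $u^k=u^{k-1}+\psi$.
\end{enumerate}
The step terminates because $\cJ$ is bounded below. For $J=0$ and $\gamma=1$ the counters play no role.

Let $\cW_k$ be the sum of the weights $\omega_Q$ over all relaxations in step $k$, and let $\cU_k$ be the number of boxes whose gates are updated. The stimulus is supplied through its changes, and $N_I$ is the number of pairs $(b,k)$, $k\ge2$, with $I^k\ne I^{k-1}$ on $\Gamma_b$. A \emph{local operation} is a Dirichlet solve, a matrix-vector or vector operation, or an evaluation of $F$ or $R$, on a bounded number of neighboring boxes. Its cost depends on the resolution of the cells, but not on $N$.

\subsection{Technical results}

We write $b'\sim b$ for boxes with a common face, and $b'\approx b$ for boxes at distance $\lesssim H$. With $s^2=\tau\sigma_MH^{d-2}$, define
\[
g_b(\phi)=\|D_b\phi\|+s\sum_{b'\sim b}|c_b(\phi)-c_{b'}(\phi)|,\qquad S(\phi)=\{b:g_b(\phi)\ne0\}.
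\]

\begin{lemma}\label{lem:equiv}
For all $\phi\in V$ and all $b$,
\[
g_b(\phi)\lesssim\sum_{b'\approx b}|\phi|_{b'},\qquad |\phi|_b\lesssim\sum_{b'\approx b}g_{b'}(\phi).
\]
Consequently $\sum_bg_b(\phi)$ is comparable to $\|\phi\|_1$, and $\sum_bg_b(\phi)^2$ to $\|\phi\|^2$. Moreover, $\|\chi_Q\|^2\lesssim s^2\omega_Q$, and $|\chi_Q|_b\neq0$ only for $O(\omega_Q)$ boxes along the surface of $Q$.
\end{lemma}

\begin{proof}
If $b'\sim b$, the core of $b'$ lies in $b^1$, and \eqref{eq:G2} gives
\begin{equation}\label{eq:diff}
s|c_b(\phi)-c_{b'}(\phi)|\lesssim\sum_{b''\approx b}|\phi|_{b''}.
\end{equation}
Put $\varrho_b(\phi)=\sum_{b'\approx b}|\phi|_{b'}+s|c_b(\phi)|$. We first show that
\begin{equation}\label{eq:cut}
\|\eta_b\star\phi\|\lesssim\varrho_b(\phi).
\end{equation}
Only a bounded number of cells are involved, and they lie in $b^1$. By \eqref{eq:G2} and the bound on the membrane area,
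\begin{equation}\label{eq:ecs}
\tau\sigma_M\big(H^{-2}\|\phi_0\|^2_{L^2(\Omega_0\cap b^1)}+H^{-1}\|\phi_0\|^2_{L^2(\partial\Omega_0\cap b^1)}\big)\lesssim\varrho_b(\phi)^2.
\end{equation}
Let $I^h$ be the nodal interpolant. On each element, subtracting a value of $\eta_b$ and using an inverse inequality gives the $L^2$ estimate $\|\nabla I^h(\eta_b\phi)\|_{L^2}\lesssim\|\nabla\phi\|_{L^2}+H^{-1}\|\phi\|_{L^2}$. On each face, multiplying the nodal values of a linear function by numbers in $[0,1]$ increases its $L^2$ norm by at most a constant factor.

Suppose that $\tau\sigma_M\le H$. Then $\eta_b\star\phi=I^h(\eta_b\phi)$, and its jump $I^h(\eta_b\jump\phi)$ is bounded by that of $\phi$. The gradient term is bounded by \eqref{eq:ecs} and by the following consequence of \eqref{eq:G1}:
\[
\tau\sigma_MH^{-2}\|\phi_i\|^2_{L^2(\Omega_i)}\lesssim\tau\sigma_M\|\nabla\phi_i\|^2_{L^2(\Omega_i)}+\frac{\tau\sigma_M}{H}\big(\|\phi_0\|^2_{L^2(E_{i0})}+\|\jump\phi\|^2_{L^2(E_{i0})}\big)\lesssim\varrho_b(\phi)^2.
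\]
Suppose instead that $\tau\sigma_M>H$. Each $\phi_i$, $i\ge1$, is now multiplied by a constant, so \eqref{eq:ecs} suffices for the gradient term. We bound the jumps by the separate traces. The trace of $\phi_0$ is controlled by \eqref{eq:ecs}, and \eqref{eq:G1} gives
\[
\|\phi_i\|^2_{L^2(\partial\Omega_i)}\lesssim H\|\nabla\phi_i\|^2_{L^2(\Omega_i)}+\|\phi_0\|^2_{L^2(E_{i0})}+\|\jump\phi\|^2_{L^2(E_{i0})}\lesssim\varrho_b(\phi)^2.
\]
This proves \eqref{eq:cut}.

Let $\widetilde\phi$ be the argument of $\mathcal H_b$ in the definition of $\Pi_b\phi$. It vanishes at the degrees of freedom of earlier colors. Hence $\eta_b\star\widetilde\phi$ lies in $V_b$ and agrees with $\widetilde\phi$ at the degrees of freedom of $b$. Since $c_b(\widetilde\phi)=c_b(\phi)$, minimality and \eqref{eq:cut} yield
\[
\|\Pi_b\phi\|\lesssim\varrho_b(\widetilde\phi)\lesssim\varrho_b(\phi)+\sum_{b'\approx b,\ b'\text{ of an earlier color}}\|\Pi_{b'}\phi\|.
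\]
Induction over the $2^d$ colors, together with \eqref{eq:diff}, gives $\|\Pi_b\phi\|\lesssim\varrho_b(\phi)$, with a larger neighborhood in the definition of $\varrho_b$. Applying this to $1$ and to $\phi-c_b(\phi)$, we find $\|\chi_b\|\lesssim s$ and $\|D_b\phi\|\lesssim\sum_{b'\approx b}|\phi|_{b'}$. The first inequality of the lemma follows. The second follows from
\[
\phi-c_b(\phi)=\sum_{b'}\big((c_{b'}(\phi)-c_b(\phi))\chi_{b'}+D_{b'}\phi\big),
\]
in which only boxes $b'\approx b$ contribute to $|\cdot|_b$. Finally, $g_b(\chi_Q)\lesssim s$, and it vanishes unless $b$ is adjacent to the surface of $Q$.
\end{proof}

We also need a discrete Poincar\'e inequality. Join two boxes of a cube $Q$ by the path that adjusts one coordinate after the other. A given pair of adjacent boxes is used by at most a fraction $1/\omega_Q$ of these paths. Hence, for any numbers $c_b$ and any metric $\mathsf d$ on $\mathbb R$,
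\begin{equation}\label{eq:path}
\ell_Q^{-2d}\sum_{b,b'\in Q}\mathsf d(c_b,c_{b'})\le\omega_Q^{-1}\sum_{\{b,b'\}\subset Q,\ b\sim b'}\mathsf d(c_b,c_{b'}).
\end{equation}

\begin{lemma}\label{lem:res}
Let $r(1)=0$ and $\phi\in V$. For each cube $Q$, let $c_Q$ be the average of $c_b(\phi)$ over some set containing at least a quarter of the boxes of $Q$. Then
\begin{equation}\label{eq:res}
|r(\phi)|\lesssim\sum_bt_{\{b\}}\|D_b\phi\|+\sum_{Q:\ c_Q\ne c_{Q^+}}t_Q\sum_{b\in Q^+}g_b(\phi).
\end{equation}
In particular, $\|r\|_*\le C_*L\max_Qt_Q$ with $C_*\lesssim1$.
\end{lemma}

\begin{proof}
Telescoping in \eqref{eq:split} gives
\[
\phi=c_{\rm root}+\sum_{Q\ne\rm root}(c_Q-c_{Q^+})\chi_Q+\sum_bD_b\phi.
\]
Both $c_Q$ and $c_{Q^+}$ are averages over at least a fraction $2^{-d-2}$ of $Q^+$. Therefore \eqref{eq:path} gives $s\,\omega_Q|c_Q-c_{Q^+}|\lesssim\sum_{b\in Q^+}g_b(\phi)$. Also $|r(\chi_Q)|\le t_Q\omega_Q^{1/2}\|\chi_Q\|\lesssim t_Q\,s\,\omega_Q$. This proves \eqref{eq:res}. Each box occurs at most $2^dL$ times in the second sum, so the last claim follows from Lemma~\ref{lem:equiv}.
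\end{proof}

\begin{lemma}\label{lem:cost}
The computed sequence is $\delta$-admissible. The solver can be implemented, setup included, with $O(\mathcal C)$ local operations, where
\[
\mathcal C=N+N_I+\sum_{k=1}^K(\cW_k+\cU_k).
\]
It needs $O((J+1)L\,\mathcal C)$ further scalar operations, besides $O(1)$ per step for advancing the step counter.
\end{lemma}

\begin{proof}
The bound on $q^k$ holds by construction. The bound on $r^k$ follows from Lemma~\ref{lem:res}, since all indicators end at or below $\theta$.

We store the gradients and jumps of $u$, the gates, the residual vector, the indicators, and the numbers $r(\chi_Q)$ and $\|\chi_Q\|$. The setup takes $O(\sum_Q\omega_Q)=O(N)$ local operations. The space $W_b$ is the $d_h$-orthogonal complement in $V_b$ of the functions vanishing at the degrees of freedom of $b$. Hence the correction on $W_b$, and its indicator, are obtained from two Dirichlet solves.

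By Lemma~\ref{lem:equiv}, relaxing $Q$ changes the stored fields and the residual in $O(\omega_Q)$ boxes. For each affected box we recompute $t_{\{b\}}$ and $r(\chi_b)$, and we update $r(\chi_{Q'})$ for its $L$ ancestors. Between steps, the starting residual is
\[
f=r^{k-1}+\big(v^{k-1}-v^{k-2}-\tau F(v^{k-1},w^k)+\tau F(v^{k-2},w^{k-1})+\tau(I^k-I^{k-1}),\jump{\cdot}\big)_\Gamma.
\]
It differs from $r^{k-1}$ only where $v$, $w$ or $I$ has just changed. The gate test needs to be repeated only where $v$ or $w$ changed in the preceding step. This gives the count of local operations.

During a step we list the cubes whose indicator, counter or status has changed. All other cubes are asleep and have $t_Q\le\theta$. Scanning this list at the start of each phase, and keeping a queue of violating cubes within the phase, gives the count of scalar operations.
\end{proof}

If the accumulated corrections are also stored cube by cube, any nodal value of the potential is available in $O(L)$ operations.

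The last tool concerns the \emph{activity} of an increment $z\in V$,
\[
A(z)=\sum_b\min\{1,|z|_b/\delta\}.
\]

\begin{lemma}\label{lem:round}
Every $z\in V$ can be written as $z=z'+z''$ with
\[
\#S(z')\lesssim A(z),\qquad\|z''\|_1\lesssim\delta A(z),\qquad\|z''\|^2\lesssim\delta^2A(z).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\delta/s$, let $t$ be uniformly distributed in $[0,1)$, and put
\[
c_b'=\varepsilon\lfloor c_b(z)/\varepsilon+t\rfloor,\qquad z'=\sum_bc_b'\chi_b+\sum_{b:\ \|D_bz\|>\delta}D_bz.
\]
For $b\sim b'$, let $\alpha=|c_b(z)-c_{b'}(z)|/\varepsilon$. The probability that $c_b'\ne c'_{b'}$ is $\min\{1,\alpha\}$. The quantity $s|c_b(z'')-c_{b'}(z'')|$ never exceeds $\delta$, and it equals $\alpha\delta$ if $c_b'=c'_{b'}$. Its expectation is thus at most $2\delta\min\{1,\alpha\}$. For some $t$ we therefore have
\[
\#S(z')+\delta^{-1}\sum_bg_b(z'')\lesssim\sum_b\min\{1,g_b(z)/\delta\}\lesssim A(z),
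\]
where the last step uses Lemma~\ref{lem:equiv}. Since $g_b(z'')\lesssim\delta$, the same lemma gives both bounds on $z''$.
\end{proof}

\section{Bound for a single time step}\label{sec:step}

We compare the computed increment $\psi$ with an arbitrary increment $z$, which is unknown to the solver. The central estimate shows that the part of the tissue already activated by the solver enters this comparison only with the small factor $\gamma$. We write $\mu$ for the counter of the root.

\begin{lemma}\label{lem:sparse}
At the end of phase $j$ we have $\#S(\psi)\lesssim L\mu$. Moreover, for every $z\in V$, with $m=\#S(z)$,
\[
|r(z-\psi)|\lesssim\vartheta_jL^{3/2}(m+\gamma^2\mu)^{1/2}\,\|z-\psi\|.
\]
\end{lemma}

\begin{proof}
\emph{Structure of $\psi$.} A cube that has been relaxed is awake for the rest of the step. By the uniqueness of \eqref{eq:split}, $D_b\psi=0$ if $\{b\}$ is asleep, and
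\[
c_b(\psi)=\sum_{Q\ni b}\alpha_Q,\qquad\text{with $\alpha_Q=0$ unless $Q$ is awake.}
\]
The counters of disjoint subcubes of $Q$ add up to at most $\mu(Q)$. Hence the full subcubes of $Q$ of any one size have total weight at most $\mu(Q)$, and the awake proper subcubes have total weight $\lesssim L\mu(Q)$. A box of $S(\psi)\cap Q$ is adjacent to the surface of one of these subcubes, or to the part of the surface of $Q$ inside $\Omega$. Therefore
\begin{equation}\label{eq:supp}
\#(S(\psi)\cap Q)\lesssim\omega_Q+L\mu(Q),\qquad\#S(\psi)\lesssim L\mu.
\end{equation}
Suppose that $Q$ is not full. Then every awake proper subcube of $Q$ lies in a full proper subcube. The maximal full subcubes $Q'$ are disjoint, and the number of boxes they contain is
\[
\sum_{Q'}\ell_{Q'}\omega_{Q'}\le\tfrac12\ell_Q\,\mu(Q)<\tfrac12\ell_Q^d.
\]
Thus $c_b(\psi)$ equals $\bar\psi_Q:=\sum_{Q''\supseteq Q}\alpha_{Q''}$ on more than half of $Q$. If $Q$ is asleep, then $\bar\psi_Q=\bar\psi_{Q^+}$.

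\emph{Structure of $z$.} Let $m(Q)=\#(S(z)\cap Q)$, and call $Q$ \emph{heavy} if $d\,m(Q)\ge2^{-d-2}\omega_Q$. At most $d\,m(Q)$ adjacent pairs in $Q$ carry different values of $c_b(z)$. We apply \eqref{eq:path} with the discrete metric. If $Q$ is not heavy, it shows that $c_b(z)$ takes one value $\bar z_Q$ on all but a fraction $2^{-d-2}$ of $Q$. If $Q^+$ is not heavy either, its exceptional boxes fill at most a quarter of $Q$, so $\bar z_Q=\bar z_{Q^+}$.

\emph{The estimate.} We apply \eqref{eq:res} to $\xi=z-\psi$. If $Q$ is neither full nor heavy, we choose $c_Q=\bar z_Q-\bar\psi_Q$, which is the value of $c_b(\xi)$ on at least a quarter of $Q$. For all other cubes we choose the average over $Q$.

Awake cubes have $t_Q\le\gamma\vartheta_j$. By \eqref{eq:supp} and Lemma~\ref{lem:equiv}, their contribution to the two sums in \eqref{eq:res} is at most a constant times
\[
\gamma\vartheta_jL\sum_bg_b(\xi)\lesssim\gamma\vartheta_jL(m+L\mu)^{1/2}\|\xi\|.
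\]
Cubes that are asleep have $t_Q\le\vartheta_j$. For a box that is asleep we have $D_b\xi=D_bz$, so these boxes contribute $\lesssim\vartheta_jm^{1/2}\|\xi\|$ to the first sum. Finally, let $Q$ be asleep with $c_Q\ne c_{Q^+}$. Neither $Q$ nor $Q^+$ is full, so by the two preceding paragraphs one of them is heavy. Hence $m(Q^+)\gtrsim\omega_{Q^+}>\mu(Q^+)$, and \eqref{eq:supp} gives $\#(S(\xi)\cap Q^+)\lesssim L\,m(Q^+)$. It follows that
\[
\sum_{b\in Q^+}g_b(\xi)\lesssim\big(L\,m(Q^+)\big)^{1/2}\Big(\sum_{b\in Q^+}g_b(\xi)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, these cubes contribute $\lesssim\vartheta_j(Lm)^{1/2}\|\xi\|$ for each of the $L$ sizes. Adding the three contributions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
There is a constant $c_0\in(0,\frac12]$, depending only on $d$, $C_0$ and the shape regularity, with the following property. Let $J\ge1$ and $\gamma=c_0(JL^3)^{-1/2}$. Let $\psi$ and $r$ be the final increment and residual of step $k$. Then, for every $z\in V$ with $\max_b|z|_b\le2^J\delta$, the difference $\xi=z-\psi$ satisfies
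\begin{align}
|r(\xi)|+\gamma\delta\|\xi\|_1&\le\tfrac18\|\xi\|^2+CL\delta^2A(z),\label{eq:stepa}\\
\cW_k&\lesssim J^2L^6A(z)+JL^5\delta^{-2}\|\xi\|^2.\label{eq:stepb}
\end{align}
\end{lemma}

\begin{proof}
Until $c_0$ is fixed, no constant depends on it. Split $z=z'+z''$ by Lemma~\ref{lem:round}, and put
\[
A=A(z),\qquad m=\#S(z')\lesssim A,\qquad\xi'=z'-\psi,\qquad Y=L^3(m+\gamma^2\mu),
\]
where $\mu$ is the final counter of the root. The bound on $|z|_b$ gives $4^{-J}\|z\|^2\le\delta^2A$, and so $4^{-J}\|z'\|^2\lesssim\delta^2A$.

Let $\psi_j$ and $r_j$ be the increment and residual after phase $j$, and let $\Delta_j$ be the decrease of $\cJ$ during that phase. Lemma~\ref{lem:sparse} and the identity
\[
\cJ(\psi_j)-\cJ(z')=r_j(z'-\psi_j)-\tfrac12\|z'-\psi_j\|^2
\]
give
\[
\cJ(\psi_j)-\cJ(z')\le C\vartheta_j^2Y,\qquad\cJ(z')-\cJ(\psi)\le\|\xi'\|^2+C\theta^2Y.
\]
Since $\cJ$ never increases, for $j\ge1$ we obtain
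\[
\Delta_j\le\cJ(\psi_{j-1})-\cJ(\psi)\lesssim\vartheta_j^2Y+\|\xi'\|^2.
\]
For the first phase we use Lemma~\ref{lem:sparse} with $z=0$:
\[
\Delta_0\le\cJ(0)-\cJ(\psi)=r(\psi)+\tfrac12\|\psi\|^2\lesssim\theta^2Y+\|\xi'\|^2+\|z'\|^2.
\]
A relaxation in phase $j$ lowers $\cJ$ by at least $\frac12\gamma^2\vartheta_j^2\omega_Q$, and by at least $\frac12\vartheta_j^2\omega_Q$ if it increases the counters. Consequently
\[
\mu+\gamma^2\cW_k\le4\sum_{j=0}^J\vartheta_j^{-2}\Delta_j
\lesssim JY+\theta^{-2}\big(\|\xi'\|^2+4^{-J}\|z'\|^2\big)
\lesssim JL^3A+c_0^2\mu+\theta^{-2}\|\xi'\|^2.
\]
For small $c_0$ the term $c_0^2\mu$ is absorbed, and we have
\begin{equation}\label{eq:mu}
\mu+\gamma^2\cW_k\lesssim JL^3A+\theta^{-2}\|\xi'\|^2.
\end{equation}
In particular,
\[
\theta^2Y=\theta^2L^3m+c_0^2\theta^2\mu/J\lesssim L\delta^2A+c_0^2\|\xi'\|^2.
\]
Lemmas~\ref{lem:equiv} and~\ref{lem:sparse} give $\|\xi'\|_1\lesssim(m+L\mu)^{1/2}\|\xi'\|$, and we have $\gamma^2\delta^2(m+L\mu)\lesssim\theta^2Y$. Using Lemma~\ref{lem:sparse} once more, we find
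\[
|r(\xi')|+\gamma\delta\|\xi'\|_1\lesssim\theta Y^{1/2}\|\xi'\|\lesssim\delta(LA)^{1/2}\|\xi'\|+c_0\|\xi'\|^2.
\]
We fix $c_0$ so small that the left-hand side is at most $\frac1{16}\|\xi'\|^2+CL\delta^2A$. Finally,
\[
\|\xi'\|^2\le2\|\xi\|^2+C\delta^2A,\qquad|r(z'')|+\gamma\delta\|z''\|_1\le2\delta\|z''\|_1\lesssim\delta^2A.
\]
Since $\xi=\xi'+z''$, this proves \eqref{eq:stepa}. Estimate \eqref{eq:stepb} follows from \eqref{eq:mu}.
\end{proof}

\section{Bounds for the whole simulation}\label{sec:total}

By Lemma~\ref{lem:cost}, it remains to estimate $\sum_k(\cW_k+\cU_k)$.

\subsection{Dependence on the duration}

\begin{theorem}\label{thm:energy}
Let Assumption~\ref{ass} hold, let $I=0$, and let $J\ge0$ and $\gamma\in(0,1]$ be arbitrary. Suppose that the computed gates take values in a set $\mathcal S\subset\mathbb R^p$. Suppose also that $F=\partial_vG$ is locally Lipschitz in $v$ and that, for all $v\in\mathbb R$ and $w,w'\in\mathcal S$,
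\[
G\ge0,\qquad\tau\,\partial_vF\le1,\qquad|G(v,w)-G(v,w')|\le\Lambda_0|w-w'|,\qquad|R(v,w)|\le\Lambda_0.
\]
Define
\[
\cE(u,w)=\tfrac12a(u,u)+\big(G(\jump u,w),1\big)_\Gamma,\qquad\operatorname{Var}(w)=\sum_{k=1}^K\big(|w^k-w^{k-1}|,1\big)_\Gamma.
\]
Then, for every $K$,
\[
\sum_{k=1}^K(\cW_k+\cU_k)\lesssim\frac{L^2\tau}{\gamma^2\delta^2}\big(\cE(u^0,w^0)+\Lambda_0\operatorname{Var}(w)\big).
\]
\end{theorem}

\begin{proof}
Each relaxation lowers $\cJ$ by at least $\frac12\gamma^2\theta^2\omega_Q$, and $\cJ(0)=0$. Hence $\frac12\gamma^2\theta^2\cW_k\le-\cJ(\psi)$. The condition $\tau\partial_vF\le1$ gives $\tau G(v+\beta,w)\le\tau G(v,w)+\tau F(v,w)\beta+\frac12\beta^2$ for all $\beta\in\mathbb R$. Therefore
\[
\tau\cE(u^k,w^k)-\tau\cE(u^{k-1},w^k)\le\tau a(u^{k-1},\psi)+\tau\big(F(v^{k-1},w^k),\jump\psi\big)_\Gamma+\tfrac12\|\psi\|^2=\cJ(\psi).
\]
Moreover, $\cE(u^{k-1},w^k)\le\cE(u^{k-1},w^{k-1})+\Lambda_0(|w^k-w^{k-1}|,1)_\Gamma$. Summing over $k$ and using $\cE\ge0$, we obtain
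\[
\tfrac12\gamma^2\theta^2\sum_k\cW_k\le\tau\big(\cE(u^0,w^0)+\Lambda_0\operatorname{Var}(w)\big).
\]
An update of the gates in $b$ implies
\[
\delta^2<\|w^k-w^{k-1}\|_{\Gamma_b}^2\le\tau\Lambda_0\big(|w^k-w^{k-1}|,1\big)_{\Gamma_b}.
\]
Hence $\delta^2\sum_k\cU_k\le\tau\Lambda_0\operatorname{Var}(w)$. Since $\theta=\delta/(C_*L)$, the claim follows.
\end{proof}

We call an ionic model \emph{threshold-gated} if two conditions hold. First, $w^0\in[0,1]^p$ and the map $w\mapsto w+\tau R(v,w)$ preserves $[0,1]^p$. Second, each component of $R$ is nonnegative on one side of a voltage threshold and nonpositive on the other side. Let $P_i$ be the largest number of upward crossings of one of these thresholds by the computed voltage at one point of $\partial\Omega_i\cap\Gamma$. We call $P=\sum_{i\ge1}P_i$ the number of \emph{computed action potentials}.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:energy}, let the model be threshold-gated, let $\cE(u^0,w^0)\le e_0N$, and take $J=0$ and $\gamma=1$. Then, for every $K$, the number of local operations is
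\[
\lesssim N+\frac{\tau\,(e_0+p\Lambda_0H^{d-1})}{\delta^2}\,(N+P)\,L^2,\qquad L=O(\log N).
\]
Without gating variables, for instance for a bistable current, the bound holds with $P=0$.
\end{corollary}

\begin{proof}
At a point of $\partial\Omega_i$, the voltage changes sides of a given threshold at most $2P_i+1$ times. Between these changes the corresponding gate is monotone in $[0,1]$, so its variation is at most $2P_i+2$. Thus $\operatorname{Var}(w)\lesssim pH^{d-1}(N+P)$. We conclude with Theorem~\ref{thm:energy} and Lemma~\ref{lem:cost}.
\end{proof}

If each cell fires a bounded number of times, the whole simulation therefore needs $O(N\log^2N)$ local operations at fixed $\delta$ and $\tau$. Nothing is assumed about the shape or the speed of the fronts.

\begin{remark}
The Mitchell--Schaeffer model \cite{ms} is covered once its inward current is set to zero for $v\notin[0,1]$. In this model $R=(1-w)/\tau_{\rm open}$ below the threshold and $R=-w/\tau_{\rm close}$ above it, and we take
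\[
G(v,w)=\frac{v^2}{2\tau_{\rm out}}+\frac{w}{\tau_{\rm in}}\int_v^\infty\mathbf 1_{[0,1]}(\beta)\,\beta^2(1-\beta)\,d\beta.
\]
A linear gap junction of conductance $\kappa_g$ has $G=\kappa_gv^2/2$ and $R=0$. The step restrictions are $\tau(\tau_{\rm in}^{-1}+\tau_{\rm out}^{-1})\le1$, $\tau\kappa_g\le1$ and $\tau\le\min\{\tau_{\rm open},\tau_{\rm close}\}$.
\end{remark}

\subsection{Optimality}

The total activity of a sequence $(z^k,y^k)$ of potentials and gates is
\[
\cA(z)=\sum_{k=1}^KA(z^k-z^{k-1}),\qquad
\cA(z,y)=\cA(z)+\sum_{k=1}^K\sum_b\min\{1,\|y^k-y^{k-1}\|_{\Gamma_b}/\delta\}.
\]
It is at most twice the number of pairs $(b,k)$ for which the gradients, jumps or gates in $b$ change at step $k$. Any method that stores these quantities box by box and produces this sequence must therefore perform at least $\frac12\cA(z,y)$ box updates.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} hold, and run the solver with $J\ge1$ and $\gamma=c_0(JL^3)^{-1/2}$. Let $(z^k)$ be any sequence in $V$ with $z^0=u^0$ and $|z^k-z^{k-1}|_b\le2^J\delta$ for all $k$ and $b$.
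\begin{enumerate}
\item[(i)] Let $F$ and $R$ be arbitrary. Suppose that the residuals \eqref{eq:r} of $(z^k)$, formed with the computed currents $F(v^{k-1},w^k)$, have norm $\|\cdot\|_*$ at most $\gamma\delta$. Then, for every $K$,
\[
\sum_{k=1}^K\cW_k\lesssim J^2L^6\cA(z).
\]
\item[(ii)] Let $F$ and $R$ be Lipschitz in $(v,w)$ with constant $\Lambda$, and let $\tau\Lambda\le1$. Suppose that $(z^k,y^k)$ is $\gamma\delta$-admissible. Then
\begin{align}
\sum_{k=1}^K(\cW_k+\cU_k)&\lesssim e^{C\Lambda T}J^2L^6\cA(z,y),\label{eq:opt}\\
\max_{k\le K}\big(\|\jump{z^k-u^k}\|_\Gamma^2+\|y^k-w^k\|_\Gamma^2\big)&\lesssim e^{C\Lambda T}LK\delta^2\cA(z,y).\label{eq:err}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e^k=z^k-u^k$ and $\xi^k=e^k-e^{k-1}$. Let $\rho^k$ be the residual of $z^k$, and let $\Phi^k$ be the current used for $z^k$ minus the computed current. Subtracting the two residual equations gives
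\[
\tau a(e^{k-1},\phi)+d_h(\xi^k,\phi)=r^k(\phi)-\rho^k(\phi)-\tau(\Phi^k,\jump\phi)_\Gamma.
\]
We take $\phi=\xi^k$. The left-hand side is at least $\frac\tau2\big(a(e^k,e^k)-a(e^{k-1},e^{k-1})\big)+\frac12\|\xi^k\|^2$. On the right we use $|\rho^k(\xi^k)|\le\gamma\delta\|\xi^k\|_1$, estimate \eqref{eq:stepa} with $z=z^k-z^{k-1}$, and Young's inequality. The result is
\begin{equation}\label{eq:tele}
2\tau\big(a(e^k,e^k)-a(e^{k-1},e^{k-1})\big)+\|\xi^k\|^2\le CL\delta^2A(z^k-z^{k-1})+C\tau^2\|\Phi^k\|_\Gamma^2.
\end{equation}
In case (i) we have $\Phi^k=0$. Since $e^0=0$, summation gives $\sum_k\|\xi^k\|^2\lesssim L\delta^2\cA(z)$, and \eqref{eq:stepb} proves the claim.

In case (ii), let $\cA_k$ be the contribution of step $k$ to $\cA(z,y)$, and put
\[
\zeta^k=(y^k-y^{k-1})-(w^k-w^{k-1}),\qquad Z_k=\|\jump{e^k}\|_\Gamma^2+\|y^k-w^k\|_\Gamma^2.
\]
Fix a box $b$ and write
\[
\pi=\tau R(v^{k-1},w^{k-1}),\qquad\nu=\|y^k-y^{k-1}\|_{\Gamma_b},\qquad\beta=\|\tau R(\jump{z^{k-1}},y^{k-1})-\pi\|_{\Gamma_b}.
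\]
Admissibility and $\gamma\le\frac12$ give $\|y^k-y^{k-1}-\pi\|_{\Gamma_b}\le\beta+\delta/2$. If the gates in $b$ are updated, then $\|\zeta^k\|_{\Gamma_b}\le\beta+\delta/2$ and $\nu+\beta>\delta/2$. Otherwise $\|\zeta^k\|_{\Gamma_b}=\nu\le\beta+3\delta/2$. In both cases
\[
\|\zeta^k\|_{\Gamma_b}^2+\delta^2\mathbf 1_{\{b\text{ is updated}\}}\lesssim\delta^2\min\{1,\nu/\delta\}+\beta^2.
\]
Summing over the boxes yields
\begin{equation}\label{eq:gate}
\|\zeta^k\|_\Gamma^2+\delta^2\cU_k\lesssim\delta^2\cA_k+\tau^2\Lambda^2Z_{k-1}.
\end{equation}
We also have $\|\Phi^k\|_\Gamma^2\lesssim\Lambda^2(Z_{k-1}+\|\zeta^k\|_\Gamma^2)$. Set $\kappa=\tau\Lambda+1/K\le2$ and
\[
X_k=\sum_{l\le k}\big(\|\xi^l\|^2+\|\zeta^l\|_\Gamma^2+\delta^2\cU_l\big).
\]
Summing \eqref{eq:tele} and \eqref{eq:gate} over the steps gives
\[
X_k\lesssim L\delta^2\cA(z,y)+\kappa^2\sum_{l<k}Z_l.
\]
By Young's inequality, $Z_k\le(1+\kappa)Z_{k-1}+(1+\kappa^{-1})(X_k-X_{k-1})$, so that $\kappa Z_k\le\kappa^2\sum_{l<k}Z_l+3X_k$. Hence
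\[
X_k+\kappa Z_k\le CL\delta^2\cA(z,y)+C\kappa\sum_{l<k}(X_l+\kappa Z_l).
\]
Since $\kappa K=\Lambda T+1$, the discrete Gronwall lemma gives $X_k+\kappa Z_k\lesssim e^{C\Lambda T}L\delta^2\cA(z,y)$. Together with \eqref{eq:stepb}, this proves \eqref{eq:opt}. Together with $\kappa\ge1/K$, it proves \eqref{eq:err}.
\end{proof}

\begin{remark}
If $B$ bounds the increments per box, it suffices to take $J=\max\{1,\lceil\log_2(B/\delta)\rceil\}$. One may choose for $(z,y)$ the exact solution of the discrete scheme. Then \eqref{eq:opt} says that, up to the stated factor, the solver pays one unit for each box and step in which that solution changes by more than $\delta$, and a proportional fraction for smaller changes. With $\delta=\tau\varepsilon$, estimate \eqref{eq:err} bounds the root mean square error per box by $Ce^{C\Lambda T}L^{1/2}T\varepsilon$, because $\cA(z,y)\lesssim NK$.
\end{remark}

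\begin{remark}
The proofs of Theorems~\ref{thm:energy} and~\ref{thm:opt} use \eqref{eq:G1} and \eqref{eq:G2} only through \eqref{eq:diff} and \eqref{eq:cut}. They therefore apply also to the finite element Bidomain model with uniformly elliptic conductivities, provided that the boxes satisfy $\tau\sigma_M\le H^2$. In that case $\Gamma$ is replaced by $\Omega$, $\jump u$ by $u_{\rm i}-u_{\rm e}$, and $N$ by $n^d$. Positions are nodes, and $c_b$ is the average of $u_{\rm e}$ over $b^\circ$. The two estimates follow from the usual Poincar\'e inequality and from
\[
\tau\sigma_MH^{-2}\|u_{\rm i}\|_{L^2(b^1)}^2\le2\tau\sigma_MH^{-2}\|u_{\rm e}\|_{L^2(b^1)}^2+2\|u_{\rm i}-u_{\rm e}\|_{L^2(b^1)}^2.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

We have constructed and analyzed a solver for the cardiac cell-by-cell model that enforces a local tolerance throughout the tissue without visiting all cells at each step. For regular tissues and the threshold-gated models of Corollary~\ref{cor}, its work at fixed tolerance is nearly linear in the number of cells and action potentials, whatever the duration. For Lipschitz ionic models on a fixed time interval, its work is optimal up to polylogarithmic factors in the sense of Theorem~\ref{thm:opt}. The elliptic constraint therefore does not force a cost proportional to $NK$.

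The results count operations and do not bound the parallel running time. We report no numerical tests, and the tissue size at which the method overtakes BDDC remains to be measured. The powers of the logarithms have not been optimized. Natural next questions concern thin extracellular clefts, for which the constant in Assumption~\ref{ass} degenerates, and higher-order extrapolation in resting boxes, which would reduce the work during slow phases of the action potential.

\end{document}
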